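\documentclass{article}
\usepackage{a4wide}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof\/}.}{$\Box$ \vspace{1mm}}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relc}{\mathbf{C}}
\newcommand{\reld}{\mathbf{D}}
\newcommand{\relg}{\mathbf{G}}
\newcommand{\relk}{\mathbf{K}}
\newcommand{\relw}{\mathbf{W}}
\newcommand{\pow}{\wp}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\ind}{\mathrm{Ind}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lower Bounds for the Algebraic Characterization\\ of Peek Arc Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
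\maketitle

\begin{abstract}
\begin{quote}
Bodirsky and Chen characterized the constraint languages solved by peek arc consistency through an infinite sequence of homomorphism conditions, one for each power $n$. We study how large $n$ has to be. For finite-domain languages of arity at most $r$, where $r \geq 2$, the answer is exactly $r$: we construct a language that passes the first $r-1$ conditions and fails the next, and we prove that the $r$th condition implies all the others. For $\omega$-categorical languages no fixed power suffices, even with just three binary relations. For promise problems on finite digraphs, the first failure can occur beyond a tower of exponentials whose height is linear in the number of vertices. We also give a finite example showing that solvability by peek arc consistency can be lost by adding a projection of a relation. It is therefore not determined by the polymorphisms of the language.
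\end{quote}
\end{abstract}

\section{Introduction}

\paragraph{Background.}
In the constraint satisfaction problem $\csp(\relb)$, one asks whether a given finite structure has a homomorphism to a fixed structure $\relb$, the \emph{constraint language}. Consistency algorithms are fast procedures that refute some of the unsatisfiable instances, and for each such algorithm one would like to know the languages for which it refutes all of them. For arc consistency and finite $\relb$, a single condition settles the matter: a certain structure $\pow(\relb)$ on the nonempty subsets of $B$ must have a homomorphism to $\relb$~\cite{FV,DP}.

Bodirsky and Chen~\cite{BC} introduced \emph{peek arc consistency (PAC)}, which checks that each variable, on its own, can be given a value that survives arc consistency. It solves 2-SAT as well as infinite-domain problems such as the point algebra. They proved that PAC decides $\csp(\relb)$ if and only if, for every $n$, all finite substructures of $\ind(\pow(\relb)^n)$ are homomorphic to $\relb$. Here $\ind(\pow(\relb)^n)$ consists of the $n$-tuples of nonempty sets in which some set has just one element.

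Chen, Dalmau, and Gru{\ss}ien~\cite{CDG} placed PAC strictly between arc consistency and singleton arc consistency, and characterized the latter by a similar infinite sequence of conditions. Singleton arc consistency is now well understood. It solves all finite-domain languages of bounded width~\cite{Kozik}, and Zhuk~\cite{Zhuk} has used the Hales--Jewett theorem to describe its power by polymorphisms, also for promise problems. For PAC, we know of no published improvement of the original characterization, and of no published bounds on the powers that it requires.

\paragraph{The peek index.}
We call the least $n$ at which the condition of Bodirsky and Chen fails the \emph{peek index} of $\relb$; it is infinite if PAC decides $\csp(\relb)$. The index has a direct algorithmic meaning. One successful run of arc consistency may fix many variables at once, and the index is the least number of successful runs that together fix every variable of some unsatisfiable instance. On a class of languages, the characterization can be cut off at $n$ exactly when no language in the class has a finite index above $n$.

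We give three lower bounds. First, for each $r \geq 2$ we construct a language with $3^{r-1}$ elements and maximum arity $r$ whose index is $r$. This is optimal in terms of the arity, for we prove that a finite-domain language of arity at most $r$ has index at most $r$ or infinite. In particular, the square suffices for finite digraphs.

Second, this upper bound has no analog for the infinite-domain languages that motivated PAC. Over one signature of three binary symbols, we construct $\omega$-categorical structures of every finite index $r \geq 3$.

Third, the upper bound also fails for promise problems, in which consistency is tested over one finite structure and a solution is sought in another. We construct a digraph with $2m+1$ vertices such that, when the goal is a $3$-coloring, the index is finite but exceeds a tower of $m-2$ twos. Thus the constant two for digraph CSPs turns into a quantity that no elementary function bounds.

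We also find a limit to the robustness of PAC. An earlier arXiv version of~\cite{BC} states that solvability by PAC is preserved by adding arbitrary primitive positive definable relations. The revised version claims this only for intersections, products with the domain, and equality, leaving out projections. We show that the statement is false for projections. So, unlike arc consistency and singleton arc consistency, PAC has no characterization by the polymorphisms of the language alone.

Several of our tools come from earlier work. The upper bound shrinks an instance by a compatible family of unary maps, a technique used by Mar\'oti~\cite{Maroti}. The involution with one fixed point that underlies our finite examples appears in a separating example in~\cite[Theorem~20]{CDG}. The tower comes from classical colorings of arc digraphs~\cite{HE,PR}, which have been applied to promise problems in~\cite{KOWZ,CZ}.

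\section{Preliminaries}

We mostly use the notation of~\cite{BC}, and write $[n]$ for $\{1,\dots,n\}$.

\paragraph{Structures.}
All structures are relational, with a finite signature and a nonempty universe. The universe of $\rela$ is $A$, and so on. We write $\rela \to \relb$ if there is a homomorphism from $\rela$ to $\relb$, and $\relb^n$ for the $n$th direct power. The projection to coordinate $i$ is $\pi_i$; we apply it both to tuples and to sets of tuples. A \emph{polymorphism} of $\relb$ is a homomorphism from a power of $\relb$ to $\relb$. A \emph{digraph} is a structure with one binary relation, and $\relk_q$ is the digraph $([q];\neq)$.

An \emph{instance} of $\csp(\relb)$ is a finite structure $\rela$ over the signature of $\relb$. Its elements are \emph{variables}, and the tuples in $R^\rela$ are its \emph{$R$-constraints}.

\paragraph{Categoricity.}
By the theorem of Ryll-Nardzewski, a countable structure is $\omega$-categorical exactly when its automorphism group has finitely many orbits on $k$-tuples for every $k$. This holds for every Fra\"{\i}ss\'e limit over a finite relational signature. See~\cite{Hodges} for both facts.

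\paragraph{Signed systems.}
Let $T = \{-1,0,1\}$. A \emph{signed system} is a finite set of unknowns together with equations of the forms $x = y$ and $x = -y$. We view the equations as the edges of an undirected multigraph, with loops allowed. A connected component is \emph{odd} if it has a closed walk that uses equations of the second form an odd number of times. The unknowns of such a component are also called odd.

Let $V$ be a set with an involution $a \mapsto -a$. A \emph{set assignment} over $V$ gives each unknown $x$ a set $M(x) \subseteq V$, so that $M(x) = M(y)$ for each equation $x = y$, and $M(x) = -M(y)$ for each equation $x = -y$.

\begin{lemma}\label{lem:signed}
In every signed system the following hold.
\begin{enumerate}
\item[(a)] There is a solution with values in $T$ that is zero exactly on the odd unknowns.
\item[(b)] On each odd component, every set assignment is constant, and its value is closed under negation.
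\end{enumerate}
\end{lemma}

\begin{pf}
The sign of a walk is the product of the signs of its equations. For (a), assign $0$ to the odd components. In every other component choose a root, and assign to $x$ the sign of a walk from the root to $x$; this does not depend on the walk. For (b), each odd unknown $x$ lies on a closed walk of sign $-1$, so $M(x) = -M(x)$. Both forms of equation then give $M(x) = M(y)$.
\end{pf}

\section{The Peek Index}

The structure $\pow(\relb)$ has the nonempty subsets of $B$ as its elements. For a symbol $R$ of arity $k$, its relation consists of the tuples $(\pi_1 K,\dots,\pi_k K)$ with $\emptyset \neq K \subseteq R^\relb$. The structure $\ind(\pow(\relb)^n)$ is the substructure of $\pow(\relb)^n$ induced by the tuples that have a one-element set in some coordinate.

\begin{definition}
A \emph{set solution} of an instance $\rela$ over $\relb$ is a homomorphism $h$ from $\rela$ to $\pow(\relb)$. It \emph{pins} a variable $v$ if $|h(v)| = 1$. The instance has the \emph{peek arc consistency condition (PACC)} if each variable is pinned by some set solution. It is \emph{$n$-covered} if there are set solutions $h_1,\dots,h_n$, not necessarily distinct, such that each variable is pinned by one of them.
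\end{definition}

As in~\cite{BC}, PAC \emph{decides} $\csp(\relb)$ if every instance with the PACC is homomorphic to $\relb$. More generally, let $\relb \to \relc$. The \emph{promise problem} for $(\relb,\relc)$ is to distinguish the instances that are homomorphic to $\relb$ from those that are not even homomorphic to $\relc$. PAC \emph{decides} this problem if every instance with the PACC over $\relb$ is homomorphic to $\relc$.

\begin{definition}
Let $\relb \to \relc$. The \emph{peek index} $\pk(\relb,\relc)$ is the least $n$ such that some instance is $n$-covered over $\relb$ and not homomorphic to $\relc$. It is $\infty$ if there is no such $n$. We write $\pk(\relb)$ for $\pk(\relb,\relb)$.
\end{definition}

The index is at least $2$, because a set solution that pins all variables is a homomorphism to $\relb$. In this terminology, the characterization of Bodirsky and Chen reads as follows. Their argument applies unchanged to promise problems, and we include it for completeness.

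\begin{prop}[\cite{BC}]\label{prop:bc}
Let $\relb \to \relc$. Then $\pk(\relb,\relc) > n$ if and only if every finite substructure of $\ind(\pow(\relb)^n)$ is homomorphic to $\relc$. PAC decides the promise problem for $(\relb,\relc)$ if and only if $\pk(\relb,\relc) = \infty$.
\end{prop}

\begin{pf}
Maps $h_1,\dots,h_n$ witness that $\rela$ is $n$-covered exactly when $v \mapsto (h_1(v),\dots,h_n(v))$ is a homomorphism to $\ind(\pow(\relb)^n)$. Such a homomorphism has a finite image, which gives the first statement. The second holds because an instance has the PACC exactly when it is $n$-covered for some $n$.
\end{pf}

\section{Algebraic Characterization}

We begin with the upper bound against which our examples are to be measured. It rests on the following theorem, which says that over a finite domain it is enough to cover each constraint separately.

\begin{theorem}\label{thm:local}
Let $\relb$ be finite, let $n \geq 2$, and suppose that $\ind(\pow(\relb)^n) \to \relb$. Let $\rela$ be an instance with the PACC such that, for each constraint, there are $n$ set solutions of $\rela$ that together pin all variables of that constraint. Then $\rela \to \relb$.
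\end{theorem}

The proof needs two lemmas. Fix a finite $\relb$ and an instance $\rela$ with the PACC. A \emph{transformation} is a family $\mu = (\mu_v)_{v \in A}$ of maps $\mu_v : B \to B$ such that, for every symbol $R$,
$$(v_1,\dots,v_k) \in R^\rela \text{ and } (t_1,\dots,t_k) \in R^\relb
\quad\text{imply}\quad (\mu_{v_1}(t_1),\dots,\mu_{v_k}(t_k)) \in R^\relb .$$
The identity maps form a transformation, and transformations can be composed variable by variable. If $h$ is a set solution, then so is $v \mapsto \mu_v(h(v))$: for each constraint, apply $\mu$ to the tuples of the witnessing set $K$. We denote this set solution by $\mu h$. It pins every variable that $h$ pins.

Choose a transformation $\eps$ that minimizes $\sum_{v \in A} |\eps_v(B)|$, and put
$$D_v = \eps_v(B), \qquad
P_v = \{ b \in D_v \mid h(v) = \{b\} \text{ for some set solution } h \}.$$

\begin{lemma}\label{lem:perm}
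For every transformation $\mu$ and every variable $v$, the map $\eps_v \circ \mu_v$ permutes $D_v$.
\end{lemma}

\begin{pf}
The image of the transformation $\eps\mu\eps$ at $v$ is $\eps_v(\mu_v(D_v))$, a subset of $D_v$. By the choice of $\eps$, none of these inclusions is proper. Since $D_v$ is finite, the claim follows.
\end{pf}

\begin{lemma}\label{lem:unique}
If $\ind(\pow(\relb)^2) \to \relb$, then every $P_v$ has exactly one element.
\end{lemma}

\begin{pf}
If $h$ pins $v$, then $\eps h$ pins $v$ to an element of $D_v$. Hence $P_v \neq \emptyset$.

Let $g$ be a homomorphism from $\ind(\pow(\relb)^2)$ to $\relb$, and let $q = |B|!$. For $u \in A$ and $x \in B$ define a map $\lambda_{u,x} : B \to B$ by
$$\lambda_{u,x}(y) = \eps_u(g(\{x\},\{y\})).$$
Let $a \in P_v$, and let $h$ be a set solution with $h(v) = \{a\}$. The maps $y \mapsto g(h(u),\{y\})$, for $u \in A$, form a transformation. By Lemma~\ref{lem:perm}, $\lambda_{v,a}$ permutes $D_v$. Its $q$th iterate therefore satisfies
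\begin{equation}\label{eq:identity}
\lambda_{v,a}^q(y) = y \qquad \text{for all } a \in P_v \text{ and } y \in D_v .
\end{equation}

Now fix $b \in P_v$ and a set solution $h'$ with $h'(v) = \{b\}$. For $u \in A$ and $x \in B$ let
$$\mu_u(x) = \lambda_{u,x}^{q-1}\bigl(\eps_u(g(\{x\},h'(u)))\bigr).$$
We check that $\mu$ is a transformation. Let $(u_1,\dots,u_k) \in R^\rela$ and $(t_1,\dots,t_k) \in R^\relb$. The tuple with entries $\eps_{u_i}(g(\{t_i\},h'(u_i)))$ is in $R^\relb$, because $h'$ and $g$ are homomorphisms and $\eps$ is a transformation. Similarly, whenever $(s_1,\dots,s_k)$ is in $R^\relb$, so is the tuple with entries $\lambda_{u_i,t_i}(s_i)$. Applying this $q-1$ times gives the claim.

By Lemma~\ref{lem:perm}, $\mu_v$ is injective on $D_v$. On the other hand, $h'(v) = \{b\}$ gives $\mu_v(x) = \lambda_{v,x}^q(b)$. By~(\ref{eq:identity}), this equals $b$ for every $x \in P_v$. So $|P_v| = 1$.
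\end{pf}

\begin{pf} (Theorem~\ref{thm:local})
Let $f$ be a homomorphism from $\ind(\pow(\relb)^n)$ to $\relb$. The map $(S,S') \mapsto f(S,S',\dots,S')$ shows that Lemma~\ref{lem:unique} applies. Write $P_v = \{e_v\}$. We prove that $v \mapsto e_v$ is a homomorphism.

Let $(v_1,\dots,v_k) \in R^\rela$, and let $h_1,\dots,h_n$ be set solutions that together pin $v_1,\dots,v_k$. Then the values
$$t_i = \eps_{v_i}\bigl(f(h_1(v_i),\dots,h_n(v_i))\bigr)$$
are defined, and $(t_1,\dots,t_k) \in R^\relb$. Fix $i$, and choose $j$ such that $h_j$ pins $v_i$. The maps
$$\nu_u(x) = f(h_1(u),\dots,h_{j-1}(u),\{x\},h_{j+1}(u),\dots,h_n(u))$$
are defined for all $u \in A$ and form a transformation. The set solution $\eps\nu h_j$ has the value $\{t_i\}$ at $v_i$. Hence $t_i \in P_{v_i}$, that is, $t_i = e_{v_i}$.
\end{pf}

\begin{corollary}\label{cor:arity}
Let $r \geq 2$, and let $\relb$ be a finite structure whose relations have arity at most $r$. Then PAC decides $\csp(\relb)$ if and only if $\ind(\pow(\relb)^r) \to \relb$. Equivalently, $\pk(\relb) \leq r$ or $\pk(\relb) = \infty$.
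\end{corollary}

\begin{pf}
The condition is necessary by Proposition~\ref{prop:bc}. In an instance with the PACC, the variables of any constraint are pinned by $r$ set solutions, one for each position. So the condition is sufficient by Theorem~\ref{thm:local}.
\end{pf}

\section{Robustness}

Adding a projection of a relation to a language lets an instance hide a variable, and PAC cannot peek at a hidden variable. Our first example shows that this loss can be decisive.

\begin{theorem}\label{thm:projection}
There is an $11$-element structure $\reld$, with one binary and one ternary relation, such that PAC decides $\csp(\reld)$ but not $\csp(\reld')$, where $\reld'$ is the expansion of $\reld$ by a binary projection of its ternary relation.
\end{theorem}

\begin{pf}
Let $Z = T^2 \setminus \{(0,0)\}$. The universe of $\reld$ is the disjoint union of $T$ and $Z$, and its relations are
$$N^\reld = \{(x,-x) \mid x \in T\}, \qquad F^\reld = \{(x,y,(x,y)) \mid (x,y) \in Z\}.$$
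The additional relation of $\reld'$ is $R^{\reld'} = Z$, the projection of $F^\reld$ to its first two coordinates.

Consider the instance of $\csp(\reld')$ with the constraints $N(u,u)$, $N(v,v)$, and $R(u,v)$. The first two force $u = v = 0$, so it has no solution. But $u \mapsto \{0\}$, $v \mapsto \{-1,1\}$ is a set solution, and so is the map with $u$ and $v$ exchanged. Hence $\pk(\reld') = 2$.

Now let $\rela$ be an instance of $\csp(\reld)$ with the PACC. We may ignore variables that occur in no constraint. Call a variable a \emph{pair variable} if it occurs in the last position of an $F$-constraint, and a \emph{scalar variable} if it occurs in any other position of a constraint. A set solution maps pair variables to nonempty subsets of $Z$ and scalar variables to nonempty subsets of $T$, so no variable is of both kinds.

Form a signed system whose unknowns are the scalar variables and, for each pair variable $w$, two unknowns $(w,1)$ and $(w,2)$. A constraint $N(u,v)$ contributes $u = -v$. A constraint $F(u,v,w)$ contributes $u = (w,1)$ and $v = (w,2)$. Every set solution $h$ yields a set assignment over $T$, given by $M(u) = h(u)$ and $M(w,j) = \pi_j h(w)$.

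Let $w$ be a pair variable, and choose a set solution with $h(w) = \{z\}$. Some entry $z_j$ is nonzero, so $M(w,j) = \{z_j\}$ is not closed under negation. By Lemma~\ref{lem:signed}(b), the unknown $(w,j)$ is not odd. The solution from Lemma~\ref{lem:signed}(a) thus gives every pair variable a value in $Z$, and it defines a homomorphism from $\rela$ to $\reld$.
\end{pf}

An operation that preserves a relation also preserves its projections, so we obtain the following.

\begin{corollary}
There are two finite structures with the same universe and the same polymorphisms such that PAC decides the CSP of exactly one of them.
\end{corollary}

The example also shows where the argument for projections in the earlier version of~\cite{BC} breaks down. A tuple of the projected relation in $\ind(\pow(\relb)^n)$ does extend to a tuple of the original relation in $\pow(\relb)^n$, but the added entries may lie outside $\ind(\pow(\relb)^n)$.

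\section{Lower Bounds}

\paragraph{Finite constraint languages.}
We first show that the power in Corollary~\ref{cor:arity} cannot be lowered for any $r$. The idea is to hide $r$ values in a constraint, and to let each of its $r$ variables see all of them but one.

For $z \in T^r$, let $z^{(i)} \in T^{r-1}$ be obtained by deleting the $i$th entry. Let $\relb_r$ have the universe $T^{r-1}$ and the relations
$$N^{\relb_r} = \{(x,-x) \mid x \in T^{r-1}\}, \qquad
R^{\relb_r} = \{(z^{(1)},\dots,z^{(r)}) \mid z \in T^r,\ z \neq (0,\dots,0)\}.$$

\begin{theorem}\label{thm:finite}
For every $r \geq 2$, we have $\pk(\relb_r) = r$. That is, $\ind(\pow(\relb_r)^{n}) \to \relb_r$ if and only if $n < r$.
\end{theorem}

\begin{pf}
$(\leq)$: Take variables $v_1,\dots,v_r$ with the constraints $R(v_1,\dots,v_r)$ and $N(v_i,v_i)$ for $i \in [r]$. The $N$-constraints force each $v_i$ to be the zero vector, which violates the $R$-constraint. For $j \in [r]$, let $z \in T^r$ be the $j$th unit vector, and put $h_j(v_i) = \{z^{(i)},-z^{(i)}\}$. Then $h_j$ is a set solution that pins $v_j$. So this unsatisfiable instance is $r$-covered.

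$(\geq)$: Let $\rela$ be any instance that is not homomorphic to $\relb_r$. We form a signed system with unknowns $(v,p)$ for $v \in A$ and $p \in [r-1]$, and unknowns $(c,j)$ for each $R$-constraint $c$ and $j \in [r]$. A constraint $N(u,v)$ contributes $(u,p) = -(v,p)$ for all $p$. An $R$-constraint $c = (v_1,\dots,v_r)$ contributes, for all $i \in [r]$ and $p \in [r-1]$,
$$(v_i,p) = (c,p) \ \text{ if } p < i, \qquad (v_i,p) = (c,p+1) \ \text{ if } p \geq i .$$
If every $R$-constraint $c$ had an unknown $(c,j)$ that is not odd, then Lemma~\ref{lem:signed}(a) would give a homomorphism from $\rela$ to $\relb_r$. Hence there is an $R$-constraint $c^* = (v^*_1,\dots,v^*_r)$ such that $(c^*,j)$ is odd for all $j$.

Let $h$ be a set solution. For each $R$-constraint $c = (v_1,\dots,v_r)$ there is a nonempty set $Z_c$ of nonzero vectors in $T^r$ with $h(v_i) = \{z^{(i)} \mid z \in Z_c\}$ for all $i$. Then $M(v,p) = \pi_p h(v)$ and $M(c,j) = \pi_j Z_c$ define a set assignment. Choose $z \in Z_{c^*}$ and $j$ with $z_j \neq 0$. By Lemma~\ref{lem:signed}(b), the set $\pi_j Z_{c^*}$ contains both $1$ and $-1$. It follows that $|h(v_i^*)| \geq 2$ for every $i \neq j$.

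Each set solution therefore pins $v_i^*$ for at most one index $i$, and $\rela$ is not $(r-1)$-covered.
\end{pf}

\paragraph{Infinite domains.}
Over an infinite domain, the role of the $r$-ary relation can be played by a forbidden configuration, which does not have to appear in the signature.

Let $r \geq 3$. By a \emph{simplex} in an $(r-1)$-uniform hypergraph we mean a set of $r$ vertices all of whose $(r-1)$-element subsets are edges. Any two vertices of a simplex lie in a common edge, so the finite $(r-1)$-uniform hypergraphs without a simplex are closed under free amalgamation. Let $H$ be their Fra\"{\i}ss\'e limit. It is a countable hypergraph without a simplex into which all of them embed. We also write $H$ for its vertex set.

Let $V$ be the disjoint union of $H$ and $\{-1,1\}$, and extend negation to $V$ by $-a = a$ for $a \in H$. The universe $C_r$ of the structure $\relc_r$ consists of the tuples in $V^{r-1}$ that either have an entry in $\{-1,1\}$ or list the $r-1$ vertices of an edge of $H$. Its relations are
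\begin{align*}
N^{\relc_r} &= \{(x,-x) \mid x \in C_r\},\\
L^{\relc_r} &= \{(x,(x_2,\dots,x_{r-1},x_1)) \mid x \in C_r\},\\
Q^{\relc_r} &= \{(x,y) \in C_r^2 \mid x_1 = y_1\}.
\end{align*}

\begin{theorem}\label{thm:omega}
For every $r \geq 3$, the structure $\relc_r$ is $\omega$-categorical and $\pk(\relc_r) = r$. Hence no fixed power characterizes solvability by PAC among the $\omega$-categorical structures with three binary relations.
\end{theorem}

\begin{pf}
Each automorphism of $H$, extended by fixing $-1$ and $1$, acts entrywise as an automorphism of $\relc_r$. This action has finitely many orbits on $V^{k(r-1)}$, and hence on $C_r^k$, for every $k$. So $\relc_r$ is $\omega$-categorical.

$(\leq)$: Let the variables of $\rela$ be the $(r-1)$-tuples of distinct elements of $[r]$. Impose $N(x,x)$ and $L(x,(x_2,\dots,x_{r-1},x_1))$ for all $x$, and $Q(x,y)$ whenever $x_1 = y_1$. For a map $z : [r] \to V$, write $z(x)$ for $(z(x_1),\dots,z(x_{r-1}))$.

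Suppose that $f$ is a homomorphism from $\rela$ to $\relc_r$. By the $Q$-constraints, the first entry of $f(x)$ depends only on $x_1$; call it $z(x_1)$. The $L$-constraints then give $f(x) = z(x)$ for all $x$, and the $N$-constraints show that $z$ takes its values in $H$. So every $z(x)$ lists an edge, and the image of $z$ is a simplex. This is impossible.

For $j \in [r]$, let $z^+$ and $z^-$ agree on $[r] \setminus \{j\}$ and map this set bijectively to an edge of $H$, and let $z^+(j) = 1$ and $z^-(j) = -1$. The maps $x \mapsto z^+(x)$ and $x \mapsto z^-(x)$ take values in $C_r$, preserve $L$ and $Q$, and are negatives of each other. Hence $h_j(x) = \{z^+(x),z^-(x)\}$ is a set solution. It pins all variables in which $j$ does not occur. Every variable omits some $j$, so $\rela$ is $r$-covered.

$(\geq)$: Let $\rela$ be any instance that is $(r-1)$-covered, by $h_1,\dots,h_{r-1}$. Form a signed system with unknowns $(v,p)$ for $v \in A$ and $p \in [r-1]$. A constraint $N(u,v)$ contributes $(v,p) = -(u,p)$ for all $p$. A constraint $L(u,v)$ contributes $(v,p) = (u,p+1)$ for all $p$, with positions read cyclically. A constraint $Q(u,v)$ contributes $(v,1) = (u,1)$.

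Each $M_j(v,p) = \pi_p h_j(v)$ is a set assignment over $V$. By Lemma~\ref{lem:signed}(b), it has a constant value $M_j(c)$ on each odd component $c$, and if $M_j(c)$ has just one element, then that element lies in $H$. Call a variable $v$ \emph{critical} if all unknowns $(v,p)$ are odd, and in this case let $E(v)$ be the set of their components. We observe the following.
\begin{quote}
$(*)$ If $v$ is critical and $M_j(c) = \{a_c\}$ for each $c \in E(v)$, then $|E(v)| = r-1$, and $c \mapsto a_c$ maps $E(v)$ bijectively to an edge of $H$.
\end{quote}
Indeed, $h_j(v)$ then consists of a single tuple of $C_r$. Its entries are the vertices $a_c$ of $H$, so it lists an edge.

The hypothesis of $(*)$ holds whenever $h_j$ pins the critical variable $v$. Hence the sets $E(v)$ are the edges of an $(r-1)$-uniform hypergraph $H'$ on the odd components. Suppose that $H'$ has a simplex $U$, and choose a critical variable for each of its $r$ edges. Two of these $r$ variables are pinned by the same $h_j$. Their edges cover $U$, so $M_j(c)$ is a one-element set $\{a_c\}$ for every $c \in U$. Now $(*)$ applies, with this $j$, to all $r$ chosen variables. Since any two elements of $U$ lie in a common edge, the $a_c$ are distinct, and they form a simplex in $H$. This is a contradiction.

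So there is an embedding $\alpha$ of $H'$ into $H$. Give the unknowns of each odd component $c$ the value $\alpha(c)$, and give all other unknowns their values in $\{-1,1\}$ from Lemma~\ref{lem:signed}(a). This solves the signed system over $V$. The tuple assigned to a critical variable lists an edge of $H$, and the tuple assigned to any other variable has an entry in $\{-1,1\}$. We have therefore defined a homomorphism from $\rela$ to $\relc_r$.
\end{pf}

\paragraph{Promise problems.}
The proof of Lemma~\ref{lem:unique} feeds the values of a homomorphism back into the same homomorphism. This is not possible for promise problems, and we now show that the effect on the index is drastic. Let $\tow(1) = 2$ and $\tow(i+1) = 2^{\tow(i)}$.

\begin{theorem}\label{thm:tower}
For every $m \geq 3$ there is a digraph $\relg$ with $2m+1$ vertices such that $\relg \to \relk_3$ and
$$\tow(m-2) < \pk(\relg,\relk_3) < \infty .$$
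\end{theorem}

For a digraph $\relw$ and $m \geq 1$, let $\delta^m \relw$ be its $m$-fold \emph{arc digraph}. The vertices are the directed walks $(w_0,\dots,w_m)$ in $\relw$, and for each walk $(w_0,\dots,w_{m+1})$ there is an edge from $(w_0,\dots,w_m)$ to $(w_1,\dots,w_{m+1})$. Up to isomorphism, $\delta^m$ is the $m$th iterate of $\delta = \delta^1$. We have $\delta^m\relw \to \relw$, and $\relw \to \relw'$ implies $\delta^m\relw \to \delta^m\relw'$.

We use two lemmas. The first combines known colorings~\cite{HE,PR,RTWZ}; see also~\cite[Section~4.3]{KOWZ}.

\begin{lemma}\label{lem:color}
For $i \geq 1$ we have $\delta^{i+2}\relk_{3\tow(i)} \to \relk_3$.
\end{lemma}

\begin{pf}
If $q \leq \binom{s}{t}$, then $\delta\relk_q \to \relk_s$. To see this, identify the vertices of $\relk_q$ with distinct $t$-element subsets of $[s]$, and color $(X,Y)$ by an element of $X \setminus Y$. The color of $(X,Y)$ lies outside $Y$, while that of a successor $(Y,Y')$ lies in $Y$.

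For $t \geq 2$ we have $\binom{3t}{t} \geq 3 \cdot 2^t$: this reads $15 \geq 12$ for $t = 2$, and follows from $\binom{3t}{t} \geq 3^t$ for $t \geq 3$. So $i-1$ applications of $\delta$ reduce the number of colors from $3\tow(i)$ to $3\tow(1) = 6$. One more reduces it to $4$, since $6 = \binom{4}{2}$.

Finally, $\delta^2\relk_4 \to \relk_3$. Color $(a,b,c)$ by $b$ if $b \neq 4$, and by an element of $[3] \setminus \{a,c\}$ otherwise. For adjacent vertices $(a,b,c)$ and $(b,c,d)$, at most one of $b$ and $c$ equals $4$, and in each case the two colors differ.
\end{pf}

\begin{lemma}\label{lem:commute}
Let $m,n \geq 1$, and let $\relw$ be a digraph that has a walk of length $m$. Then
$$\ind(\pow(\delta^m\relw)^n) \to \delta^m\,\ind(\pow(\relw)^n).$$
\end{lemma}

\begin{pf}
A vertex on the left is a tuple $(S_1,\dots,S_n)$ of nonempty sets of walks. Send it to $(u_0,\dots,u_m)$, where $u_p = (\pi_p S_1,\dots,\pi_p S_n)$ and $\pi_p$ selects the vertex $w_p$ of a walk. Some $S_j$ has one element, so each $u_p$ is a vertex of $\ind(\pow(\relw)^n)$. The edges $(w_p,w_{p+1})$ of the walks in $S_j$ witness that $(\pi_p S_j,\pi_{p+1} S_j)$ is an edge of $\pow(\relw)$. Hence $(u_0,\dots,u_m)$ is a walk.

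If there is an edge from $(S_1,\dots,S_n)$ to $(S'_1,\dots,S'_n)$, then $\pi_{p+1} S_j = \pi_p S'_j$ for all $j$ and all $0 \leq p < m$. So the images are joined by an edge.
\end{pf}

\begin{pf} (Theorem~\ref{thm:tower})
Let $\relw$ be Wielandt's digraph on $[m]$, whose edges are $(p,p+1)$ for $p < m$, together with $(m,1)$ and $(m,2)$. Let $\relg = \delta^m\relw$. Coloring the path $1,\dots,m-1$ with two colors and the vertex $m$ with a third shows that $\relg \to \relw \to \relk_3$.

A walk in $\relw$ can branch only at $m$, and it needs $m-1$ or $m$ steps to return there. Consequently, there are two walks of length $m$ from each vertex $p < m$, and three from $m$. So $\relg$ has $2m+1$ vertices.

\emph{The index is large.} Let $n = \tow(m-2)$, and let $\chi$ be a $3$-coloring of $\relw$. For each vertex $(S_1,\dots,S_n)$ of $\ind(\pow(\relw)^n)$, choose $j$ such that $S_j$ is a one-element set $\{w\}$, and assign the color $(j,\chi(w))$. If two adjacent vertices choose the same $j$, then their elements $w$ are adjacent in $\relw$. Hence $\ind(\pow(\relw)^n) \to \relk_{3n}$. Lemmas~\ref{lem:commute} and~\ref{lem:color} now give
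$$\ind(\pow(\relg)^n) \to \delta^m\,\ind(\pow(\relw)^n) \to \delta^m\relk_{3n} \to \relk_3 .$$
By Proposition~\ref{prop:bc}, $\pk(\relg,\relk_3) > n$.

\emph{The index is finite.} The digraph $\relw$ is strongly connected and has cycles of the coprime lengths $m-1$ and $m$. So there is an $\ell_0$ such that every ordered pair of its vertices is joined by a walk of length exactly $\ell_0$. By inserting such a walk between two walks of length $m$, we see that $\relg$ has the same property for $\ell = \ell_0 + m$.

Fix $a \in G$, and consider all walks $(w_{-\ell},\dots,w_\ell)$ in $\relg$ with $w_0 = a$. Let $S_p$ be the set of vertices that occur at position $p$ in these walks. Then $S_0 = \{a\}$ and $S_{-\ell} = S_\ell = G$, and $(S_p,S_{p+1})$ is an edge of $\pow(\relg)$ for $-\ell \leq p < \ell$. The pair $(G,G)$ is an edge as well, since $\relg$ has no sources or sinks.

For $s \geq 2\ell+2$, let $\rela_s$ be the shift digraph whose vertices are the strictly increasing sequences $x = (x_{-\ell},\dots,x_\ell)$ in $[s]$, with an edge from $x$ to $y$ if $y_p = x_{p+1}$ for $-\ell \leq p < \ell$. For $j \in [s]$ define
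$$h_j(x) = \begin{cases} S_{-p} & \text{if } x_p = j,\\ G & \text{if $j$ does not occur in $x$.} \end{cases}$$
Let $(x,y)$ be an edge. If $j = x_p$ with $p > -\ell$, then $j = y_{p-1}$, and $(h_j(x),h_j(y)) = (S_{-p},S_{-p+1})$. Otherwise $j = x_{-\ell}$, or $j = y_\ell$, or $j$ occurs in neither sequence; in these cases $(h_j(x),h_j(y)) = (G,G)$. Thus each $h_j$ is a set solution. The variable $x$ is pinned by $h_{x_0}$, so $\rela_s$ is $s$-covered.

By Ramsey's theorem, if $s$ is large enough, then every coloring of the $(2\ell+1)$-element subsets of $[s]$ with three colors is constant on the subsets of some $(2\ell+2)$-element set. The first $2\ell+1$ and the last $2\ell+1$ elements of this set are adjacent vertices of $\rela_s$. Hence $\rela_s$ is not homomorphic to $\relk_3$, and $\pk(\relg,\relk_3) \leq s$.
\end{pf}

The same example applies to the characterization of singleton arc consistency in~\cite[Theorem~14]{CDG}, read for promise problems. That characterization uses the substructure $\mathrm{UnionSing}(\pow(\relg)^n)$ of $\ind(\pow(\relg)^n)$ induced by the tuples in which every element of a coordinate also occurs as a one-element coordinate. It is $3$-colorable for $n \leq \tow(m-2)$. If we let $a$ range over $G$ in the proof above, we obtain $s|G|$ set solutions that pin every variable of $\rela_s$ to every value. So $\rela_s$ is homomorphic to $\mathrm{UnionSing}(\pow(\relg)^{s|G|})$, which is therefore not $3$-colorable for large $s$.

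We have not determined how the index of a finite language depends on its domain size when the arity is unrestricted. By Theorem~\ref{thm:finite}, languages with at most $d \geq 3$ elements can have the finite index $1 + \lfloor \log_3 d \rfloor$. We do not know whether the finite indices are bounded by a function of $d$ alone.

\end{document}
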